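# Moment convergence of randomized batch-sampling Kaczmarz methods without a covariance condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Yang bounded the mean squared error of randomized batch-sampling Kaczmarz methods by an averaged rate $1-\mathbb E(\xi_\tau)$, subject to a covariance condition on the iterates. We ask what this rate controls when the condition is removed. It always controls the square of the expected error norm, and the corresponding statement fails for every moment of order $p>1$. We then determine how fast the moments of order $1\le p<2$ must decay, given the eigenvalues $\mu_1\le\mu_2\le\cdots$ of the expected projector. The rate of the expected error norm always lies between $1-\mu_1$ and $1-\mu_1+\mu_1^2/(2\mu_2)$, whereas the classical bound is $\sqrt{1-\mu_1}$. For every spectrum and every such $p$, we find the best possible gain over the classical decay speed $\mu_1$, up to absolute constants. For $p\ge 1+50\mu_1/\mu_2$, the worst-case rate of the $p$th moment is exactly $1-\mu_1$, and this threshold has the right order. The results hold for every static sampling and every batch size.

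## 1 Introduction

We are concerned with a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1.1}$$
and its least-norm solution $x_\star$. A randomized block Kaczmarz method draws a batch $\tau^{(k)}$ of rows and enforces the corresponding equations through
$$x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^\dagger\big(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\big).\tag{1.2}$$
Linear convergence in mean square was proved by Strohmer and Vershynin [3] for single rows and by Needell and Tropp [4] for pavings. For general samplings, Gower and Richtárik [5] obtained the mean-square rate bound $1-\mu_1$, where $\mu_1$ is the smallest eigenvalue of the expected projector. The mean error vector decays with the same factor [5, 11], although it is not squared. For the expected error norm, these results therefore leave the whole interval from $1-\mu_1$ to $\sqrt{1-\mu_1}$ open, which amounts to a factor of two in the iteration count.

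Later refinements mostly concern even moments. Agaskar, Wang and Lu [6] and Bai and Wu [7] gave exact formulas for the mean squared error, and [6] pointed out that typical runs can be much faster. For a full-row-rank matrix with a uniformly sampled paving into $J$ blocks, the coordinate descent analysis of Lu and Xiao [8] yields the mean-square rate $1-2\mu_1/(1+J\mu_1)$. Entezari and Banerjee [9] bounded the mean-square rate through $\mu_1$, $\mu_2$ and a fourth-order statistic. Anderson et al. [10] treated higher even moments and derived bounds along the whole trajectory. Any improvement of the mean-square rate needs information beyond the spectrum, since $1-\mu_1$ is attained for every spectrum (Example 6.3).

Xie and Yang [1] introduced the randomized batch-sampling Kaczmarz (RBSK) framework. They exploit the orthogonality of the error to the batch just used, which leads to a batch-dependent eigenvalue $\xi_\tau$. They prove the mean-square rate $1-\min_\tau\xi_\tau$. They also obtain the averaged rate $1-\mathbb E(\xi_\tau)$, provided that $\xi_\tau$ and the squared error have nonnegative sample covariance. This condition is supported by experiments only, and it is still assumed in their work on coordinate descent [2].

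### 1.1 Motivation and contributions

Our starting question is: *for which measure of the error is $1-\mathbb E(\xi_\tau)$ a convergence rate unconditionally?* The answer is a moment of order below two. For such moments, the only general bounds we know of come from applying Jensen's inequality to the mean square. Our contributions are as follows.

1. **The range of validity of the averaged bound.** It holds for the first moment with no extra condition, and it can fail for every higher moment (Theorem 5.1).

2. **A two-sided estimate for the expected error norm.** For every system and sampling, its rate $\rho_1$ satisfies
$$1-\mu_1\le\rho_1\le1-\mu_1+\frac{\mu_1^2}{2\mu_2}.$$
The upper bound is nonasymptotic and independent of the dimension. The constant $1/2$ cannot be reduced below $2/9$ (Theorem 5.2).

3. **Optimal bounds for every spectrum.** For $1\le p<2$, the guaranteed gain is governed, up to absolute constants, by
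$$\min_\ell\frac{(2/p)\mu_1+\mu_2+\dots+\mu_\ell}{\ell}-\mu_1$$
(Theorem 5.3). Above a critical order $1+\Theta(\mu_1/\mu_2)$, we find the worst-case rate exactly (Theorem 5.4).

These bounds do not follow from Jensen's inequality even when the exact mean-square rate is known, because they also hold for systems whose mean-square rate equals $1-\mu_1$.

### 1.2 Organization

Section 2 fixes notation, and Section 3 defines the moment rates. Section 4 contains two lemmas, from which the convergence analysis of Section 5 starts. Section 6 gives the examples that establish sharpness, and Section 7 concludes. Two scalar inequalities are proved in the appendix.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the Loewner order, and $\|x\|_Y=(x^\top Yx)^{1/2}$ for $Y\succeq0$. The expectation of $X$ restricted to an event $\mathcal E$ is $\mathbb E(X;\mathcal E)$. For $1\le p<2$ we put
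$$\kappa=\frac2p-1\in(0,1].$$

The matrix $A$ has no zero rows and has rank $d\ge2$, and $x^{(0)}\in\operatorname{range}(A^\top)$. All errors $e_k=x^{(k)}-x_\star$ then lie in $\operatorname{range}(A^\top)$, and all operators below are restricted to this space. For a batch $\tau$, let
$$\Pi_\tau=A_\tau^\dagger A_\tau,\qquad Q_\tau=I-\Pi_\tau=W_\tau W_\tau^\top,$$
where the columns of $W_\tau$ form an orthonormal basis of $\operatorname{range}(A^\top)\cap\operatorname{null}(A_\tau)$.

## 3 Moment Rates of the RBSK Method

The RBSK method [1] runs (1.2) with independent batches drawn from a fixed distribution $\mathbf P$ on $\{1,\dots,m\}^q$. Indices may repeat within a batch, and every row must have positive probability. Thus $e_{k+1}=Q_{\tau^{(k)}}e_k$. The expected projector $M=\mathbb E(\Pi_\tau)$ has orthonormal eigenvectors $v_1,\dots,v_d$, with eigenvalues satisfying
$$0<\mu_1\le\dots\le\mu_d\le1,\qquad 1\le\mu_1+\dots+\mu_d\le q.\tag{3.1}$$
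We exclude the trivial case $\mu_1=1$ and write $c=\mu_1/\mu_2$.

Given a symmetric $H$ with $0\prec H\preceq M$, define
$$\eta=\lambda_{\min}(H),\qquad \xi_\tau=\lambda_{\min}(W_\tau^\top HW_\tau),$$
with $\xi_\tau=1$ if $Q_\tau=0$. The quantities of [1] correspond to $H=A^\top D^2A$, where the diagonal matrix $D$ depends on $\mathbf P$ and on a scaling $S$. The inequality $A^\top D^2A\preceq M$ holds for every $S$ by [1, Lemma 4.1], and it is an equality when $q=1$. The best choice, $H=M$, is also allowed here.

**Definition 3.1.** The *rate of the $p$th moment* and its *normalized gap* are
$$\rho_p=\lim_{k\to\infty}\Big(\sup_{\|e_0\|=1}\mathbb E\|e_k\|^p\Big)^{1/k},\qquad g_p=\frac2p(1-\rho_p).$$

The limit exists by submultiplicativity. The number $\rho_p^{1/p}$ is known as the $p$-radius, and it is standard to estimate it with an adapted norm [12]: if a norm $N$ satisfies $\mathbb E\,N(Q_\tau x)^p\le\theta N(x)^p$ for all $x$, then $\rho_p\le\theta$. The normalization of $g_p$ puts all moments on the scale of the squared error.

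We have $\mathbb E(e_k)=(I-M)^ke_0$ and $\mathbb E\|Q_\tau x\|^2=x^\top(I-M)x$. Together with the inequalities of Jensen and Hölder, these identities give, for $1\le p\le2$,
$$\rho_1\ge1-\mu_1,\qquad\rho_p\le(1-\mu_1)^{p/2},\qquad\rho_p\le\rho_1^{2-p}\rho_2^{p-1}.\tag{3.2}$$

## 4 Main Lemmas

The first lemma separates a batch-dependent weight from the error, whatever their correlation may be.

**Lemma 4.1.** *Let $Y\succeq0$ and $\lambda\ge0$. Suppose that numbers $w_\tau\ge0$ and matrices $N_\tau\succeq0$ satisfy*
$$Q_\tau YQ_\tau\preceq w_\tau N_\tau,\qquad\mathbb E(N_\tau)\preceq\lambda Y.\tag{4.1}$$
*Then, for $1\le p<2$ and all $x$,*
$$\mathbb E\|Q_\tau x\|_Y^p\le\lambda^{p/2}\big(\mathbb E\,w_\tau^{1/\kappa}\big)^{1-p/2}\|x\|_Y^p.$$

*Proof.* We have $\|Q_\tau x\|_Y^p\le(x^\top N_\tau x)^{p/2}w_\tau^{p/2}$. Apply Hölder's inequality with exponents $2/p$ and $2/(2-p)$, and note that $p/(2-p)=1/\kappa$. $\square$

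The second lemma constructs weights for which (4.1) can be verified from the spectrum.

**Lemma 4.2.** *Let $z_1\ge\dots\ge z_d\ge0$, and put*
$$Z=\sum_jz_jv_jv_j^\top,\quad Y=I+Z,\quad L=1+z_1+z_2,\quad s_\tau=\|\Pi_\tau Z\Pi_\tau\|,\quad\bar s=\mathbb E(s_\tau).$$
*Then $s_\tau\le z_1$ and $\bar s\le\sum_j\mu_jz_j$. Moreover, (4.1) holds with*
$$w_\tau=1-\frac{s_\tau}L,\qquad N_\tau=\frac{Q_\tau YQ_\tau}{w_\tau},\qquad\lambda=\max_j\Big(1-2\mu_j+\frac{\mu_j+\bar s}{1+z_j}\Big).$$

*Proof.* We omit the index $\tau$. The first two claims follow from $s\le\|Z\|$ and $s\le\operatorname{tr}(\Pi Z)$.

By Ky Fan's maximum principle, $y^\top Zy+\tilde y^\top Z\tilde y\le z_1+z_2$ for orthonormal $y,\tilde y$. Maximizing over $y\in\operatorname{range}(\Pi)$ and $\tilde y\in\operatorname{range}(Q)$ gives $QYQ\preceq(L-s)Q$, which is also true if $Q=0$. Hence
$$N=QYQ+\frac s{L-s}QYQ\preceq QYQ+sQ.$$
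On the other hand,
$$QYQ=Y-Y\Pi-\Pi Y+\Pi+\Pi Z\Pi\preceq Y-Y\Pi-\Pi Y+\Pi+s\Pi.$$
The terms $sQ$ and $s\Pi$ add up to $sI$, so their sum has expectation $\bar sI$. Since $Y$ commutes with $M$, we obtain
$$\mathbb E(N)\preceq Y-2MY+M+\bar sI\preceq\lambda Y.\qquad\square$$

## 5 Main Theorems

Theorem 5.1 answers the question about the averaged bound. Theorems 5.2 and 5.3 replace the weight $1-\xi_\tau$ by the weights of Lemma 4.2, using two eigenvalues and the whole spectrum respectively. Theorem 5.4 gives the exact worst case above a critical order. The sharpness assertions rest on the examples of Section 6.

**Theorem 5.1.** *For every system, every batch-sampling and every $k\ge0$,*
$$\big(\mathbb E\|e_{k+1}\|\big)^2\le\big(1-\mathbb E(\xi_\tau)\big)^k(1-\eta)\|e_0\|^2.\tag{5.1}$$
*More generally, for $1\le p<2$,*
$$\big(\mathbb E\|e_{k+1}\|^p\big)^{2/p}\le\Big[\mathbb E\big((1-\xi_\tau)^{1/\kappa}\big)\Big]^{\kappa k}(1-\eta)\|e_0\|^2.\tag{5.2}$$
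*For every $p>1$, there is a $2\times2$ system with $q=1$ for which $\rho_p^{2/p}>1-\mathbb E(\xi_\tau)$ for every scaling $S$.*

*Proof.* Let $Y=I-H$. By the definition of $\xi_\tau$, we have $Q_\tau YQ_\tau\preceq(1-\xi_\tau)Q_\tau$. Also $\mathbb E(Q_\tau)=I-M\preceq Y$. Thus (4.1) holds with $w_\tau=1-\xi_\tau$, $N_\tau=Q_\tau$ and $\lambda=1$. Iterating Lemma 4.1 gives
$$\mathbb E\|e_k\|_Y^p\le\big(\mathbb E\,w_\tau^{1/\kappa}\big)^{(1-p/2)k}\|e_0\|_Y^p.$$
Jensen's inequality and $\mathbb E(Q_\tau)\preceq Y$ give $\mathbb E\|e_{k+1}\|^p\le\mathbb E\|e_k\|_Y^p$. Since $\|e_0\|_Y^2\le(1-\eta)\|e_0\|^2$, we obtain (5.2), and (5.1) is the case $p=1$. The last assertion is Example 6.1. $\square$

**Remark 5.1.** The rate in (5.2) is the power mean of $1-\xi_\tau$ of order $p/(2-p)$. As $p\to2$, it tends to the worst-case rate $1-\min_\tau\xi_\tau$. The two bounds of [1] are thus the endpoints of one family, and they belong to different moments.

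**Remark 5.2.** The failure in mean square is small when $\xi^*=\max_\tau\xi_\tau$ is small, which is consistent with the experiments in [1]. Put $E_k=\mathbb E\|e_k\|^2$. Since $\|e_k\|\le\|e_{k-1}\|$ and $e_{k-1}$ is independent of $\tau^{(k-1)}$,
$$E_{k+1}\le\mathbb E\big((1-\xi_{\tau^{(k-1)}})\|e_k\|^2\big)\le(1-\xi^*)E_k+(\xi^*-\mathbb E\xi_\tau)E_{k-1}.$$
The number $z=1-\mathbb E(\xi_\tau)/(1+\xi^*)$ satisfies $z^2\ge(1-\xi^*)z+\xi^*-\mathbb E\xi_\tau$. By induction, $\rho_2\le z$ without any covariance condition.

**Theorem 5.2.** *For every system, every batch-sampling, $1\le p<2$ and $k\ge0$,*
$$\mathbb E\|e_k\|^p\le c^{-p/2}\,\theta_p^k\,\|e_0\|^p,\qquad\theta_p=(1-\mu_1)^{p/2}\big(1-\mu_1+\mu_1c^{1/\kappa}\big)^{1-p/2}.\tag{5.3}$$
*In particular,*
$$1-\mu_1\le\rho_1\le1-\mu_1+\frac{\mu_1^2}{2\mu_2}.\tag{5.4}$$
*For every $c\in(0,1]$, some system with $\mu_1/\mu_2=c$ has $\rho_1\ge1-\mu_1+2\mu_1^2/(9\mu_2)$.*

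*Proof.* In Lemma 4.2, take $z_1=1/c-1$ and $z_j=0$ for $j\ge2$. Let $\alpha=\|\Pi_\tau v_1\|^2\in[0,1]$, so that $\mathbb E(\alpha)=\mu_1$. Then
$$s_\tau=z_1\alpha,\qquad\bar s=\mu_2-\mu_1,\qquad w_\tau=(1-\alpha)+\alpha c.$$
In the maximum defining $\lambda$, the term $j=1$ equals $1-2\mu_1+c\mu_2=1-\mu_1$. The other terms equal $1-\mu_j+\mu_2-\mu_1\le1-\mu_1$. By convexity, $w_\tau^{1/\kappa}\le1-\alpha+\alpha c^{1/\kappa}$. Lemma 4.1 now gives
$$\mathbb E\|Q_\tau x\|_Y^p\le\theta_p\|x\|_Y^p,\tag{5.5}$$
and (5.3) follows from $I\preceq Y\preceq c^{-1}I$. Estimate (5.4) follows from (3.2) and the arithmetic–geometric mean inequality. The last assertion is proved in Example 6.2. $\square$

**Remark 5.3.** Suppose that $q=1$ and $\mu_2=\dots=\mu_d$. With $H=M$, we have $\xi_\tau=\mu_1+(\mu_2-\mu_1)\alpha$, so $\mathbb E(\xi_\tau)\le\mu_1d/(d-1)$. The gain of the averaged bound therefore disappears as $d$ grows. In contrast, $1-\theta_1^2=(2-c)\mu_1-(1-c)\mu_1^2$ in every dimension.

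**Remark 5.4.** By (5.5), $\theta_1^{-k}\|e_k\|_Y$ is a nonnegative supermartingale. Ville's maximal inequality shows that, with probability at least $1-\delta$,
$$\|e_k\|^2\le\frac1{c\delta^2}\big[(1-\mu_1)(1-\mu_1+c\mu_1)\big]^k\|e_0\|^2\quad\text{for all }k.$$
The trajectory bound in [10, Theorem 1.3(a)] is $\delta^{-1}(1-\mu_1)^k\|e_0\|^2$. Ours has a larger prefactor, and a strictly better rate whenever $\mu_1<\mu_2$.

Theorem 5.2 gives no gain when $\mu_1=\mu_2$. To cover all spectra, define
$$\Delta_p=\min_{1\le\ell\le d}\frac{(2/p)\mu_1+\mu_2+\dots+\mu_\ell}\ell-\mu_1,\qquad\Gamma_p=\Delta_p+\kappa\mu_1^2.$$
Then $\kappa\mu_1/d\le\Delta_p\le\kappa\mu_1$. By definition, $\sum_{j\le\ell}(\mu_1+\Delta_p-\mu_j)\le\kappa\mu_1$ for all $\ell$, with equality for some $\ell$. As the summands are nonincreasing, it follows that
$$\sum_{j=1}^d(\mu_1+\Delta_p-\mu_j)_+=\kappa\mu_1.\tag{5.6}$$

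**Theorem 5.3.** *Let $1\le p<2$. Every system and batch-sampling satisfy*
$$g_p\ge\mu_1+\max\Big\{\frac{\Delta_p}6,\frac{\kappa\mu_1^2}4\Big\}\ge\mu_1+\frac{\Gamma_p}{10}.$$
*Conversely, every spectrum obeying (3.1) is realized by a system and a batch-sampling of size $q$ with*
$$g_p\le\mu_1+6\,\Gamma_p.$$

*Proof.* The bound $g_p\ge\mu_1+\kappa\mu_1^2/4$ follows from (3.2) and Lemma A.1(i).

For the other bound, take any $z_j$ as in Lemma 4.2. Lemma 4.1 and the weighted arithmetic–geometric mean inequality give
$$g_p\ge1-\lambda+\kappa\big(1-\mathbb E\,w_\tau^{1/\kappa}\big).$$
Put $L'=1+(1+1/\kappa)z_1$. By Lemma A.1(ii), together with $s_\tau\le z_1$ and $z_2\le z_1$,
$$\kappa\big(1-w_\tau^{1/\kappa}\big)\ge\frac{s_\tau}{L+(1/\kappa-1)s_\tau}\ge\frac{s_\tau}{L'}.$$
Consequently,
$$g_p\ge\min_j\Big(2\mu_j-\frac{\mu_j+\bar s}{1+z_j}+\frac{\bar s}{L'}\Big).\tag{5.7}$$
Since $L'\ge1+z_j$, the right side is nonincreasing in $\bar s$. We may therefore replace $\bar s$ by any upper bound.

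Now set $\hat\mu_j=\mu_j/\mu_1\ge1$, $\delta=\Delta_p/(2\mu_1)$ and $h=\kappa/2-\delta\ge0$, and choose the nonincreasing sequence
$$z_j=\frac{(1+\delta-\hat\mu_j)_+}{2\hat\mu_j-1+h}.$$
We have
$$\hat\mu_jz_j\le(1+\delta-\hat\mu_j)_+\le\tfrac12(1+2\delta-\hat\mu_j)_+,$$
so Lemma 4.2 and (5.6) give $\bar s\le\kappa\mu_1/2$. The choice of $z_j$ also gives $(2\hat\mu_j-1+h)(1+z_j)\ge\hat\mu_j+\kappa/2$. Inserting these two facts and $z_1=\delta/(1+h)$ into (5.7), we get
$$\frac{g_p}{\mu_1}\ge1-h+\frac\kappa{2L'}=1+\delta-\frac{(1+\kappa)\delta}{2(1+h+\delta+\delta/\kappa)}\ge1+\frac\delta{2+\kappa}.$$
Hence $g_p\ge\mu_1+\Delta_p/6$. The two lower bounds together imply $10(g_p-\mu_1)\ge\Gamma_p$.

For the converse, let $\ell$ be any index with $T_\ell=\mu_1+\dots+\mu_\ell\le1$. Example 6.3 realizes the given spectrum with
$$g_p\le\mu_\ell+3\kappa\mu_\ell^2/T_\ell,\tag{5.8}$$
and with $g_p\le\mu_1+\kappa\mu_1$ when $\ell=1$. If $6\Gamma_p\ge\kappa\mu_1$, the choice $\ell=1$ suffices.

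Otherwise $\Delta_p<\mu_1/6$ and $\mu_1<1/6$. Let $\ell_*$ be the number of eigenvalues smaller than $\mu_1+\Delta_p$. By (5.6), $\kappa\mu_1\le\ell_*\Delta_p$. Take the largest $\ell\le\ell_*$ with $T_\ell\le1$, so that $\mu_\ell\le\mu_1+\Delta_p\le7\mu_1/6$.

- If $\ell=\ell_*$, then $\kappa/T_\ell\le\kappa/(\ell_*\mu_1)\le\Delta_p/\mu_1^2$. The last term of (5.8) is at most $5\Delta_p$.
- If $\ell<\ell_*$, then $T_\ell>1-\mu_{\ell+1}>29/36$. The last term of (5.8) is at most $6\kappa\mu_1^2$.

In both cases, $g_p\le\mu_1+6\Gamma_p$. $\square$

**Remark 5.5.** For $q=1$, we have $\mu_1\le1/d$, so $\Delta_p\le\Gamma_p\le2\Delta_p$. If $\mu_1$ has multiplicity $\ell$ and the other eigenvalues are at least $2\mu_1$, then $\Delta_p=\kappa\mu_1/\ell$. The gain thus depends on the number of slow directions rather than on the size of the system.

The mean-square bound shows that $\rho_p\le1-\mu_1$ for $p\ge2$. Our last theorem shows that, when $\mu_1$ is isolated, this remains true almost down to $p=1$.

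**Theorem 5.4.** *If $p\ge1+50c$, then $\rho_p\le1-\mu_1$ for every system and batch-sampling, and equality is attained for each such spectrum. On the other hand, for every $c\in(0,1]$ there is a system with $\mu_1/\mu_2=c$ and $\rho_p>1-\mu_1$ for all $1\le p\le1+c/3$.*

*Proof.* Attainment follows from Example 6.3 with $\ell=1$, and the last assertion from Example 6.2. For the upper bound, we may assume $p\le2$, so that $c\le1/50$. Let
$$\alpha=\|\Pi_\tau v_1\|^2,\qquad a=1-\alpha,\qquad\sigma=\mathbb E(\alpha a)\le\mu_1.$$
We shall prove that
$$\rho_2\le1-\mu_1-\sigma/2,\qquad\rho_1\le1-\mu_1+25c\sigma.\tag{5.9}$$
This suffices, since (3.2) then gives
$$\rho_p\le(2-p)\rho_1+(p-1)\rho_2\le1-\mu_1+\sigma\Big(25c-\frac{p-1}2\Big)\le1-\mu_1.$$

*Step 1: one iteration.* Fix $x\ne0$. After a change of sign, write $x=tv_1+ru$ with $t,r\ge0$ and a unit vector $u\perp v_1$. Put $\beta=v_1^\top Q_\tau u$ and $\gamma=\|\Pi_\tau u\|^2$. Then $\mathbb E(\beta)=0$ and $\mathbb E(\gamma)\ge\mu_2$. The component of $Q_\tau v_1$ orthogonal to $v_1$ has squared norm $\alpha a$, so $\beta^2\le\alpha a$.

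Let $t_+=v_1^\top Q_\tau x$ and $r_+=\|Q_\tau x-t_+v_1\|$. Direct expansion gives
$$t_+=at+\beta r,\qquad r_+^2=\alpha at^2+2\alpha\beta tr+(1-\gamma-\beta^2)r^2.$$
Using $\beta^2\le\alpha a$ and $2\alpha|\beta|tr\le\beta^2t^2+\alpha^2r^2$, we find
$$r_+\le\sqrt{\alpha a}\,t+r,\qquad r_+^2\le2\alpha at^2+(1-\gamma+\alpha)r^2.\tag{5.10}$$
Next, $t_+^2=a^2t^2+2\beta tr-2\alpha\beta tr+\beta^2r^2$. Here $\mathbb E(a^2)=1-\mu_1-\sigma$, while $2\alpha|\beta|tr\le\beta^2t^2/4+4\alpha^2r^2$ and $\beta^2+4\alpha^2\le4\alpha$. Therefore
$$\mathbb E(t_+^2)\le\big(1-\mu_1-\tfrac34\sigma\big)t^2+4\mu_1r^2,\qquad\mathbb E(r_+^2)\le2\sigma t^2+(1-\mu_2+\mu_1)r^2.\tag{5.11}$$
Since $\mu_2\ge50\mu_1$, it follows that
$$\mathbb E\big(t_+^2+\tfrac18r_+^2\big)\le\big(1-\mu_1-\tfrac\sigma2\big)t^2+\tfrac18(1-\mu_2+33\mu_1)r^2\le\big(1-\mu_1-\tfrac\sigma2\big)\big(t^2+\tfrac18r^2\big).$$
This proves the first estimate in (5.9).

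*Step 2: two norms.* Take any $\zeta\in(0,1]$ with $\sigma\le\zeta^2\mu_1$, and put $\varepsilon=3c\zeta^2$. Define the norms
$$F=(t^2+\varepsilon r^2)^{1/2},\qquad G=(\zeta^2t^2+r^2)^{1/2},$$
and let $F_+,G_+$ be their values at $Q_\tau x$. With $\phi=r^2/G$, we have $G\le\phi+\zeta t$. By (5.11),
$$\mathbb E(G_+^2)\le(1+\mu_1)G^2-(\mu_2-4\mu_1)r^2.$$
As $G_+\le(G^2+G_+^2)/(2G)$, this yields
$$\mathbb E(G_+)-(1-\mu_1)G\le\tfrac32\mu_1\zeta t-\tfrac12(\mu_2-7\mu_1)\phi.\tag{5.12}$$

*Step 3: the change in $F$.* Let $R=F_+-aF-\beta rt/F$, so that $\mathbb E(R)=\mathbb E(F_+)-(1-\mu_1)F$. For $a>0$ and $\psi\ge0$, the inequality $\sqrt X\le aF/2+X/(2aF)$ gives
$$\sqrt{t_+^2+\psi}-aF-\frac{\beta rt}F\le\frac{\beta^2r^2+\psi-\varepsilon a^2r^2}{2aF}.\tag{5.13}$$

Suppose first that $a\ge1/2$. Take $\psi=\varepsilon r_+^2$, and use (5.10), $1-a^2\le2\alpha$ and $1\le2a\le2$. We obtain
$$R\le\frac{\alpha ar^2+2\varepsilon\alpha at^2+\varepsilon(3\alpha-\gamma/2)r^2}F.$$
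The right side is nonnegative when $a<1/2$, so its full expectation bounds $\mathbb E(R;a\ge1/2)$. Moreover, $\varepsilon(\mu_2/2-3\mu_1)\ge\varepsilon\mu_2/3\ge\sigma$ and $F\ge t$. Hence
$$\mathbb E(R;a\ge1/2)\le2\varepsilon\mu_1t.\tag{5.14}$$

Suppose next that $a<1/2$. The first bound in (5.10) and the triangle inequality give $R\le B+\sqrt\varepsilon\,r$, where
$$B=\sqrt{t_+^2+\varepsilon\alpha at^2}-aF-\frac{\beta rt}F.$$
There are two bounds for $B$:
$$B\le\frac{\alpha r^2}{2F}+\frac{\varepsilon\alpha t}2,\qquad B\le2|\beta|r+\frac{\varepsilon\alpha t}2.$$
The first follows from (5.13) if $a>0$, and $B=0$ if $a=0$. The second follows from the triangle inequality and $\sqrt{a^2+\varepsilon\alpha a}\le a+\varepsilon\alpha/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(|\beta|;a<1/2)\le\mathbb E\big(\sqrt{\alpha a}\sqrt{2\alpha}\big)\le\sqrt2\,\zeta\mu_1.$$
Thus $\mathbb E(B;a<1/2)\le\omega+\varepsilon\mu_1t/2$, where
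$$\omega=\min\Big\{\frac{\mu_1r^2}{2F},\ \sqrt8\,\zeta\mu_1r\Big\}.$$
Since $\omega\zeta t\le\zeta\mu_1r^2/2$ and $\omega r\le\sqrt8\,\zeta\mu_1r^2$, we have $\omega G\le3\zeta\mu_1r^2$, that is, $\omega\le3\zeta\mu_1\phi$. Finally, $\Pr(a<1/2)\le2\mu_1$ and
$$2\sqrt\varepsilon\,r=2\sqrt{\varepsilon\phi G}\le\zeta\phi+\varepsilon G/\zeta\le(1+3c)\zeta\phi+\varepsilon t.$$
Adding these contributions to (5.14) gives
$$\mathbb E(F_+)-(1-\mu_1)F\le\tfrac72\varepsilon\mu_1t+(4+3c)\zeta\mu_1\phi.\tag{5.15}$$

*Step 4: combining the norms.* Consider the norm $N=F+\frac{19}2c\zeta G$. In the corresponding combination of (5.15) and (5.12), the coefficient of $\zeta\mu_1\phi$ is $4+3c-\frac{19}4(1-7c)$, which is negative for $c\le1/50$. The coefficient of $c\zeta^2\mu_1t$ is $\frac{21}2+\frac{57}4<25$. As $t\le N(x)$,
$$\mathbb E\,N(Q_\tau x)\le(1-\mu_1+25c\zeta^2\mu_1)N(x).$$
Taking the infimum over the admissible $\zeta$ proves the second estimate in (5.9). $\square$

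## 6 Extremal Examples

The examples in this section are evaluated analytically.

**Example 6.1 (A two-scale matrix).** Let $A=\operatorname{diag}(\sqrt\epsilon,\sqrt{1-\epsilon})$ with $0<\epsilon\le1/2$, and sample single rows with probabilities $\epsilon$ and $1-\epsilon$. For every $S$, we have $H=M=\operatorname{diag}(\epsilon,1-\epsilon)$. Hence $\xi_\tau=1-\epsilon$ for the first row and $\xi_\tau=\epsilon$ for the second, so $\mathbb E(\xi_\tau)=2\epsilon(1-\epsilon)$.

The error $e_0=(1,0)^\top$ is unchanged until the first row is drawn, so $\rho_p\ge1-\epsilon$. For fixed $p>1$ and sufficiently small $\epsilon$,
$$\rho_p^{2/p}\ge1-\frac{2\epsilon}p-O(\epsilon^2)>1-\mathbb E(\xi_\tau).$$
In particular, the covariance condition cannot be deleted from [1, Theorem 5.3].

**Example 6.2 (Three equiangular rows).** Sample the rows $(0,1)$, $(\sqrt3/2,1/2)$ and $(\sqrt3/2,-1/2)$ with probabilities $1-\epsilon$, $\epsilon/2$ and $\epsilon/2$, where $0<\epsilon\le2/3$. Then $\mu_1=3\epsilon/4$ and $\mu_2=1-\mu_1$, so $c$ ranges over $(0,1]$.

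After the first step, the error norm is unchanged when a row is repeated and is halved otherwise. Group the last two rows into one state, and put $h=2^{-p}$. Then $\rho_p$ is the Perron root of
$$\begin{pmatrix}1-\epsilon&\epsilon h\\(1-\epsilon)h&\epsilon(1+h)/2\end{pmatrix}.$$
The characteristic polynomial $\chi$ of this matrix satisfies
$$\chi(1-\mu_1)=\frac\epsilon4\Big[(1-\epsilon)(1-4h^2)-\epsilon\Big(\frac14+\frac h2\Big)\Big].$$
If $1\le p\le1+c/3$, then
$$(1-\epsilon)(1-4h^2)\le\mu_2(p-1)\ln4<\frac{\mu_1}2\le\epsilon\Big(\frac14+\frac h2\Big).$$
Thus $\chi(1-\mu_1)<0$, which means that $\rho_p>1-\mu_1$.

For $p=1$, we have $\chi(\mu_2)=-2\mu_1^2/9$. The determinant is positive, so the other root $\rho'$ lies in $(0,\mu_2)$. Therefore
$$\rho_1-(1-\mu_1)=\frac{2\mu_1^2}{9(\mu_2-\rho')}\ge\frac{2\mu_1^2}{9\mu_2}.$$

**Example 6.3 (A prescribed spectrum).** Let the spectrum satisfy (3.1), let $T=\mu_1+\dots+\mu_\ell\le1$, and let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$. The rows of $A$ are $v_{\ell+1},\dots,v_d$ and the $2^\ell$ unit vectors
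$$f=\sum_{j\le\ell}\pm\sqrt{\mu_j/T}\;v_j.$$

We form batches by systematic sampling [13]. Place half-open intervals of lengths $T,\mu_{\ell+1},\dots,\mu_d$ end to end, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Each interval is selected with probability equal to its length, and between $1$ and $q$ intervals are selected. The first interval contributes a row $f$ with independent uniform signs, and the others contribute the corresponding $v_j$. Repeating an index fills the batch to size $q$. Distinct rows in a batch are orthogonal, so $M=\operatorname{diag}(\mu_1,\dots,\mu_d)$.

The span of $v_1,\dots,v_\ell$ is invariant under every $Q_\tau$. For a unit vector $x$ in this span,
$$\mathbb E(f^\top x)^2\le\frac{\mu_\ell}T,\qquad\mathbb E(f^\top x)^4\le3\big(\mathbb E(f^\top x)^2\big)^2.$$
Lemma A.1(i) therefore gives
$$\mathbb E\|Q_\tau x\|^p=1-T+T\,\mathbb E\big(1-(f^\top x)^2\big)^{p/2}\ge1-\frac p2\mu_\ell-\Big(1-\frac p2\Big)\frac{3\mu_\ell^2}T.$$
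By iteration, the right side is a lower bound for $\rho_p$, which proves (5.8).

For $\ell=1$, the error $v_1$ survives each step unchanged with probability $1-\mu_1$. Hence $\rho_p\ge1-\mu_1$ for every $p>0$. This gives $g_p\le(1+\kappa)\mu_1$ for $1\le p<2$, and $\rho_2=1-\mu_1$.

## 7 Conclusions

The averaged RBSK bound is an unconditional theorem about the expected error norm, and it extends to no higher moment. Every moment of order $1\le p<2$ also admits a guarantee that depends on more of the spectrum than $\mu_1$, which is impossible in mean square. We determined the resulting gain up to absolute constants for all spectra, and the worst-case rate exactly above the order $1+50\mu_1/\mu_2$.

The upper bounds on the rates use only the fact that the error is multiplied by independent, identically distributed orthogonal projectors. They therefore also apply, in the appropriate norms, to sketch-and-project methods [5] and to batch-sampling coordinate descent [2].

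We have not optimized the constants in Theorems 5.3 and 5.4. The exact critical order, which lies between $1+c/3$ and $\min\{2,1+50c\}$, remains open.

## Appendix A. Other Lemmas

**Lemma A.1.** *Let $0\le u\le1$.*

*(i) For $0<\theta\le1$,*
$$1-\theta u-(1-\theta)u^2\le(1-u)^\theta\le1-\theta u-\tfrac12\theta(1-\theta)u^2.$$

*(ii) For $0<\kappa\le1$,*
$$\kappa\big(1-(1-u)^{1/\kappa}\big)\ge\frac u{1+(1/\kappa-1)u}.$$

*Proof.* (i) The binomial series has the form $(1-u)^\theta=1-\sum_{j\ge1}c_ju^j$, where $c_j\ge0$, $\sum_jc_j=1$, $c_1=\theta$ and $c_2=\theta(1-\theta)/2$. Both bounds follow.

(ii) With $\nu=1/\kappa-1\ge0$, we have $(1-u)^\nu\le e^{-\nu u}\le(1+\nu u)^{-1}$. Multiply by $1-u$ and rearrange. $\square$

## References

[1] D.-Y. Xie and X. Yang, Randomized batch-sampling Kaczmarz methods for solving linear systems, arXiv:2511.09872.

[2] D.-Y. Xie and X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.

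[3] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).

[4] D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, Linear Algebra Appl. 441 (2014).

[5] R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015).

[6] A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP, 2014.

[7] Z.-Z. Bai and W.-T. Wu, On convergence rate of the randomized Kaczmarz method, Linear Algebra Appl. 553 (2018).

[8] Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015).

[9] A. Entezari and A. Banerjee, preprint on asymptotic rates and relaxation in randomized iterative methods, 2025 (cited from memory; not used in any proof).

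[10] T. Anderson, M. Collins, J. Haddock, J. Lok and E. Rebrova, Beyond expectation: concentration inequalities for randomized iterative methods, arXiv:2511.20877.

[11] S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, arXiv:2006.16978.

[12] V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, Izv. Math. 61 (1997).

[13] W. G. Madow, On the theory of systematic sampling, II, Ann. Math. Statist. 20 (1949).
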